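# Concurrent Reinforcement Learning under Poisson Clocks: The Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the concurrent reinforcement learning model of Dimakopoulou and Van Roy (2018). Each of $K$ agents plays one episode of $H$ steps in the same unknown Markov decision process, with $S$ states and $A$ actions. The agents move on independent Poisson clocks and share all observations immediately. The rate at which regret per agent vanishes in this model has been studied by simulation, but the optimal rate was not known.

We determine it. Let $D=\min\{S,H\}$. For all $S,H\ge3$, $A\ge2$ and $K\ge1$, the minimax total regret is
$$\min\{K,\ (SA)^{1/D}K^{1-1/D}\}$$
up to factors polynomial in $H$ and $\log(SAHK)$, and a polynomial-time algorithm attains it. For fixed $S,A,H$ the regret per agent is exactly of order $K^{-1/D}$, so the familiar rate $K^{-1/2}$ is unattainable. When $S\ge H$, our bounds match up to logarithms in all four parameters. The analysis builds on an idea of Agrawal, Yin and Zeevi from pricing under the Bass model: when a population evolves only once, regret is governed by the decisions made before the relevant parameters become visible.

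## 1 Introduction

**Background and motivation.** Many learning systems serve a large number of users at once. The users progress at different speeds, and what happens to one can guide the treatment of the rest. Dimakopoulou and Van Roy [7] proposed a model that isolates the resulting coordination problem. Their central question was how fast the regret per agent vanishes as the number of agents grows. They introduced seed sampling and compared it with other methods by simulation. Later theory [5, 6] turned to synchronized agents playing many episodes, and reported regret per agent of order $K^{-1/2}$. To our knowledge, the optimal rate in the original asynchronous model has remained open.

Our starting point comes from pricing. Agrawal, Yin and Zeevi [1] study a market of $m$ customers who adopt a product according to an unknown Bass model. The best price for the first customers depends on the imitation coefficient, but the first $n$ sales carry only about $n^3/m^2$ units of information about it. They charge each early decision its *disadvantage* in the deterministic model, and conclude that regret of order $m^{2/3}$ is unavoidable. Doubling epochs and plug-in control match this bound up to logarithms.

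**The model and main problem studied.** There are $K$ agents, each acting at the first $H$ ticks of its own Poisson clock. We ask for the smallest total regret that a controller with access to all past observations can guarantee.

This population also evolves only once. By a small time $t$, about $n=Kt$ agents have made their first decision, but only about
$$Kt^d/d!\ \asymp\ n^d/K^{d-1}$$
have made $d$ decisions. The right first decision can depend on rewards that lie $d$ steps ahead. For $d=3$ this is the cubic law of [1], and in general it suggests that $K^{1-1/d}$ agents must act blindly. It remains to find how large $d$ can be, how many deep observations are needed, and whether the few fast agents can be steered to collect them in time.

**Main contributions.** Put $D=\min\{S,H\}$.

1. We give a polynomial-time algorithm with regret $\tilde O(H^7(SA)^{1/D}K^{1-1/D})$ for every $K$ (Theorem 4.1). It spreads the fast agents over the state space using a number of policy updates that is only polylogarithmic in $S$ and $A$.
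2. We show that every algorithm has regret $\Omega(\min\{K,(SA)^{1/D}K^{1-1/D}\}/\log^3S)$ on some instance, even if it knows the transitions (Theorem 5.1).
3. For fixed $S,A,H$ we remove all logarithms (Theorem 4.2). For $S\ge H$ we also identify the dependence on $H$ up to logarithms (Corollary 5.1).

**Other related work.** Guo and Brunskill [10] give sample complexity bounds for concurrent learning, and [8] extends seed sampling to function approximation. Guo et al. [9] study Poisson decision times for a single agent playing consecutive episodes.

The closest regret bounds concern delayed feedback. Kulkarni et al. [12] obtain $\tilde O(H^2\sqrt{SAK}+H^2\sqrt{\mathfrak D})$ for total delay $\mathfrak D$. In our model $\mathfrak D$ is of order $K^2$, so such a bound is linear in $K$. Bounds in terms of delay quantiles appear in [13] for bandits and in [17] for MDPs. For fixed $S,A,H$, the latter is $\tilde O(q^{-1}\sqrt K+d(q))$, where $d(q)$ is the $q$-quantile of an i.i.d. delay. That model differs from ours. Formally substituting $q\asymp t^{H-1}$ and $d(q)\asymp Kt$ would give only $K^{1-1/(2H)}$.

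Like [17], we work in batches; see also [19]. Here we must track terms that batched analyses usually treat as lower order, because the number of samples needed for constant accuracy determines our leading term.

Several of our tools have precedents. Treating poorly known actions as rewarding exits comes from R-max [4]. Covering the state space with a mixture of policies comes from reward-free exploration [11], and our coverage measure is essentially that of [2]. The use of a soft maximum with small multiplicative steps is borrowed from parallel algorithms for positive linear programs [14, 18]. The lower bound uses moment matching as in [15, 16], on a chain resembling the examples of [7].

## 2 Problem formulation and preliminaries

**The stochastic model and problem primitives.** A time-homogeneous MDP has $S\ge3$ states, $A\ge2$ actions, horizon $H\ge3$, initial distribution $\rho$ and transition kernel $P$. Rewards lie in $[0,1]$ and have means $r(s,a)$. We write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$.

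Agent $k$ starts at an independent state $s_{k,1}\sim\rho$. It acts at the first $H$ ticks $t_{k,1}<\dots<t_{k,H}$ of an independent unit-rate Poisson process. At $t_{k,h}$ it takes action $a_{k,h}$, receives a reward and moves to $s_{k,h+1}$. Given the state and action, this outcome is independent of the past and of all clocks.

An algorithm knows $S,A,H,K$. It chooses each action, possibly at random, from the current time, the acting agent's state and everything observed earlier by any agent.

**The benchmark and regret.** Let $V_h^*,Q_h^*$ be the optimal value functions of a single agent. Let $V^\pi$ be the expected total reward of a policy $\pi$ started from $\rho$, and let $V^*=\max_\pi V^\pi$. Define
$$\text{Regret}=KV^*-\mathbb E[\text{total reward of all agents}].$$
The minimax regret $\mathcal R^*$ is the infimum over algorithms of the supremum of this quantity over MDPs. The criterion in [7] is regret averaged over a prior and divided by $K$. Our upper bounds hold for every MDP and our lower bounds use explicit priors, so they also characterize that criterion under the worst prior.

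In [1], concavity is needed to compare the stochastic system with its deterministic counterpart. Our agents do not interact, so the value is additive over the population and the comparison is an identity.

**Lemma 2.1 (Regret is total disadvantage).** *Let $\mathrm{Dis}_h(s,a)=V_h^*(s)-Q_h^*(s,a)\ge0$. Every algorithm satisfies $\text{Regret}=\sum_{k,h}\mathbb E\,\mathrm{Dis}_h(s_{k,h},a_{k,h})$.*

**The effective depth.** For a nonnegative function $b$ of state-action pairs and $T\in\{D,H\}$, let
$$U_T(b)=\max_\pi\ \mathbb E_\pi\sum_{h=1}^T b(s_h,a_h).$$
The next lemma explains why it is enough to watch each agent for $D$ steps.

**Lemma 2.2 (Short trajectories suffice).** *For every $b\ge0$, $U_H(b)\le(eH)^D\,U_D(b)$.*

The exponential factor is affordable. Multiplying the number of $D$-step trajectories by $(eH)^D$ multiplies the waiting time by only about $eH$.

**Notation conventions.** We set $L=\ln(SAHK)$ and $\bar h=D-h+1$. The expected number of visits of $\pi$ to $(s,a)$ during its first $D$ steps is $d^\pi(s,a)$. For a vector $\mu\ge0$ of expected visit counts and $\tau>0$, define
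$$b_{\mu,\tau}(s,a)=\frac{\tau}{\tau+\mu(s,a)}.$$
This function is close to one on rarely visited pairs. The letters $c,C$ denote positive absolute constants unless stated otherwise, and a tilde hides powers of $L$.

## 3 Algorithm Description

**Algorithm outline.** Time is divided into epochs of doubling length, and each epoch into $J+1$ equal windows. An agent commits to a policy at its first tick. It either exploits the policy computed in the previous epoch or becomes a *scout*. The fraction of scouts halves from one epoch to the next.

A scout is *fast* if its first $D$ ticks fall in the same window. Only fast scouts supply data. Each of the first $J$ windows adds one exploration policy to a mixture. The last window runs the completed mixture, and its data determine the next exploitation policy.

The parameters are
$$p=D\ln A,\qquad J=\lceil 2e\,pD^2L\rceil,\qquad M=432\,Hp^2D^6L,$$
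$$n_0=H\big\lceil (eH)^D DJM\,SA\big\rceil,\qquad \Delta_0=(2e\,D!\,n_0/K)^{1/D}.$$
The number of epochs is the largest integer $I\ge0$ with $(J+1)\Delta_0(2^I-1)\le1$.

> **Algorithm 1: Learning from fast scouts**
>
> Initialize $\pi^{\rm ex}$ to a fixed default policy. For each epoch $i=0,\dots,I-1$, set $n_i=4^in_0$ and run windows $j=0,\dots,J$, each of length $2^i\Delta_0$, as follows.
>
> 1. An agent whose first tick falls in the window becomes a scout with probability $2^{-i}$. Otherwise it follows the current $\pi^{\rm ex}$ for its whole episode.
> 2. A scout draws $u$ uniformly from $\{1,\dots,J\}$. If $u\le j$, it follows this epoch's policy $\hat\pi^u$ for $D$ steps, which form its *record*. If $u>j$, its record is blank. Its remaining actions follow the default policy.
> 3. The *sample* of the window consists of the records of its $n_i$ lowest-numbered fast scouts, padded with blanks if there are too few.
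> 4. If $j<J$, compute $\hat\pi^{j+1}$ from the sample by (1). If $j=J$, replace $\pi^{\rm ex}$ by the output of the planner on the sample.
>
> Agents that start after the last epoch follow $\pi^{\rm ex}$.

**Estimation and policy computation details.** Let $N(s,a)$ be the number of visits to $(s,a)$ in the sample, pooled over all steps. Set $\hat W_{D+1}=0$, and for $h=D,\dots,1$ compute
$$\hat F_h(s,a)=\frac{M\bar h+\sum_{\text{visits to }(s,a)}\hat W_{h+1}(s')}{M+N(s,a)},\qquad \hat W_h(s)=\Big(\frac1A\sum_a\hat F_h(s,a)^p\Big)^{1/p},$$
$$\hat\pi_h(a|s)\propto\hat F_h(s,a)^p. \tag{1}$$
Here $s'$ is the state that followed the visit. Thus each pair receives $M$ fictitious visits, after which the agent exits and earns one unit per remaining step.

The *planner* splits $n$ records into $H$ groups of size $\lfloor n/H\rfloor$. It sets $\hat V_{H+1}=0$. For $h=H,\dots,1$, it lets $\hat Q_h(s,a)$ be the average of the reward plus $\hat V_{h+1}(s')$ over the visits to $(s,a)$ in group $h$, or zero if there are none. It sets $\hat V_h(s)=\max_a\hat Q_h(s,a)$ and outputs a deterministic greedy policy $\hat\pi$. Both computations use polynomially many operations.

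**Lemma 3.1 (Planning error).** *Suppose the $n$ records are i.i.d., have at most $D$ steps, and have expected visit counts $\mu$. For every $\tau>0$, with probability at least $1-4SAH\exp(-\lfloor n/H\rfloor\tau/(3D))$,*
$$V^*-V^{\hat\pi}\le10H\sqrt{H(eH)^D\,U_D(b_{\mu,\tau})}.$$

## 4 Regret Upper Bound

**Theorem 4.1 (Regret upper bound).** *For all $S,H\ge3$, $A\ge2$, $K\ge1$ and every MDP, Algorithm 1 satisfies*
$$\text{Regret}\le C\,H^7L^5\,(SA)^{1/D}K^{1-1/D}.$$

If only the dependence on $K$ matters, a simpler algorithm removes the logarithms. It is analyzed in Appendix E.

**Theorem 4.2.** *There is a constant $C(S,A,H)$ such that $\mathcal R^*\le C(S,A,H)\,K^{1-1/D}$ for all $K$.*

**Proof Intuition.** A window of length $\Delta$ yields about $K\Delta^D/D!$ fast agents, while about $K\Delta$ agents start in it. Additional samples are therefore cheap, and additional windows are expensive. Sending all scouts to the least known pair may require $SA$ windows. Uniformly random actions need no updates, but can waste a factor $A^D$ in samples, and hence a factor $A$ in regret.

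The policy (1) avoids both losses. The exponent $p$ is large enough that it pursues poorly known pairs almost as well as the best policy. It is also small enough that the policy divides its effort among all comparable routes. One window then makes progress on all of these routes at once.

**Proof Outline.** There are four steps, with details in Appendix C. In the first three we fix an epoch $i$ and write
$$\tau=M/n_i,\qquad \mu_j=\frac1J\sum_{u\le j}d^{\hat\pi^u},\qquad b_j=b_{\mu_j,\tau}.$$

**Step 1 (Collecting the samples).** Clock speed is independent of what an agent sees, so selecting fast scouts introduces no bias.

**Lemma 4.1.** *We have $n_i\le K$. Window $j$ has at least $n_i$ fast scouts with probability at least $1-2e^{-12L}$. On this event, conditionally on all clocks, the identities of the scouts and the earlier samples, its records are i.i.d. with expected visit counts $\mu_j$.*

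**Step 2 (Bounding the estimation errors).** For $b$ with values in $(0,1]$, define the population version of (1) by $W_{D+1}=0$ and
$$F_h=\bar h\,b+(1-b)PW_{h+1},\qquad W_h(s)=\Big(\frac1A\sum_aF_h(s,a)^p\Big)^{1/p},\qquad \pi^b_h(a|s)\propto F_h(s,a)^p.$$

**Lemma 4.2.** *Let $j<J$. On the event and under the conditioning of Lemma 4.1, with probability at least $1-4SAHe^{-12L}$,*
$$d^{\hat\pi^{j+1}}\ge e^{-1}d^{\pi^{b_j}}\quad\text{at every pair.} \tag{2}$$

The proof needs concentration of only $D+1$ scalar sums per pair. It never estimates a whole row of $P$, which avoids an extra factor of $S$.

**Step 3 (Covering the MDP in few windows).** Our potential is $\Phi(b)=\sum_s\rho(s)W_1(s)$. Let
$$\tilde d(s,a)=\mathbb E_{\pi^b}\sum_{h=1}^D\mathbf 1\{(s_h,a_h)=(s,a)\}\prod_{h'<h}\big(1-b(s_{h'},a_{h'})\big).$$
Clearly $\tilde d\le d^{\pi^b}$. Put $\theta=1/(pD)$, which is less than $1/2$.

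**Lemma 4.3 (Properties of the potential).** *The function $\Phi$ is nondecreasing in $b$, and:*

*(a) $U_D(b)\le e\,\Phi(b)$.*

*(b) $\Phi(b)\le D\sum_{s,a}\tilde d\,b$.*

*(c) If $(1-\theta)b\le b'\le b$, then $\Phi(b)-\Phi(b')\ge\frac1{2e}\sum_{s,a}\tilde d\,(b-b')$.*

Parts (b) and (c) force the potential down geometrically, and part (a) turns this into coverage.

**Lemma 4.4.** *If (2) holds for all $j<J$, then $U_D(b_J)\le9DJ\,SA\,\tau$.*

**Step 4 (Putting it all together).** By Lemmas 3.1 and 4.4, the policy produced by epoch $i$ loses $O(H2^{-i})$ per agent. About $KJ2^i\Delta_0$ agents start in epoch $i$, and a fraction $2^{-i}$ of them are scouts. Each of the $O(L)$ epochs therefore costs $O(HKJ\Delta_0)$.

## 5 Regret Lower Bound

The lower bound places no restriction on the algorithm.

**Theorem 5.1 (Regret lower bound).** *For all $S,H\ge3$, $A\ge2$ and $K\ge1$, there is a prior over MDPs with a common initial state and transition kernel under which every algorithm satisfies*
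$$\mathbb E[\text{Regret}]\ge\frac{c}{\ln^3S}\min\{K,\ (SA)^{1/D}K^{1-1/D}\}.$$

**Lower bound implications.** Combining the bounds gives the following; see Appendix E.

**Corollary 5.1.** *For fixed $S,A,H$, we have $\mathcal R^*=\Theta(K^{1-1/D})$. Uniformly over $S\ge H\ge3$, $A\ge2$ and $K\ge1$,*
$$\mathcal R^*=\tilde\Theta\big(H\min\{K,\ (SA)^{1/H}K^{1-1/H}\}\big).$$

For fixed $S,A,H$, regret $\varepsilon$ per agent thus requires order $\varepsilon^{-D}$ agents. This applies to seed sampling as to any other method. In contrast, $\tilde O(\varepsilon^{-2})$ episodes suffice when they are played one after another [3].

**Proof Intuition.** At its first tick, an agent must choose between a safe action and a path that ends at a random leaf. The right choice depends on the average of the best rewards at the leaves. Only agents that have made $D$ moves can report a leaf reward. We construct two priors that call for opposite first choices, but look alike until nearly $SA$ reports have arrived. This takes time about $(SA/K)^{1/D}$.

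**Proof Outline.** The missing proofs are in Appendix D.

**Step 1.** The MDP has path states $x_1,\dots,x_{D-1}$ and $m=S-D+1$ absorbing leaves. Agents start at $x_1$. There, action 1 (*stay*) pays $\omega$ and remains at $x_1$. Every other action (*leave*) pays zero and moves to $x_2$. At later path states, all actions pay zero and advance. The successor of $x_{D-1}$ is a uniformly random leaf.

Only the leaf rewards are unknown. For a number $v_0\in[0,1]$ chosen below, let
$$v=\frac1m\sum_{\text{leaves }y}\max_a r(y,a),\qquad H'=H-D+1,\qquad \omega=\frac{H'v_0}{H}.$$

**Lemma 5.1.** *Let $g>0$. If $v\ge v_0+g$, staying at the first step has disadvantage at least $g$. If $v\le v_0-g$, leaving at the first step has disadvantage at least $g$.*

**Step 2.** To hide $v$ when there are many leaves, we use two distributions with matching moments.

**Lemma 5.2.** *Let $\ell\ge1$ be an integer and $\zeta=1/(1+4\ell^2)$. There are probability measures $\nu_0$ on $[\zeta,1]$ and $\nu_1$ on $\{0\}\cup[\zeta,1]$ that have the same first $\ell$ moments and satisfy $\nu_1(\{0\})\ge2/5$.*

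**Step 3.** The algorithm cannot choose the leaf, so it cannot concentrate its reports on a few leaves. This yields the required priors.

**Lemma 5.3.** *There are priors $\Pi_+,\Pi_-$ on the leaf rewards and numbers $v_0\in[0,1]$, $g\ge c/\ln^2S$ and $q\ge c\,mA/\ln^2S$ with the following properties.*

*(a) $\Pi_+(v\ge v_0+g)\ge7/8$ and $\Pi_-(v\le v_0-g)\ge7/8$.*

*(b) Fix an algorithm, an agent $k$ and a time $u$ with $Ku^D\le q$. Conditionally on $t_{k,1}=u$, the laws of $a_{k,1}$ under the two priors are within total variation distance $1/4$.*

**Step 4.** Under the equal mixture of the two priors, every agent that starts before time $(q/K)^{1/D}$ has expected disadvantage $\Omega(g)$. Lemma 2.1 adds up these losses.

## 6 Conclusions

We determined the minimax regret of single-episode concurrent reinforcement learning with Poisson clocks. As in the Bass model, it is set by the number of decisions made before their consequences can be observed. The exponent depends on the effective depth $\min\{S,H\}$, and the number of state-action pairs enters only through a root of that order.

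We have not optimized the powers of $H$ and $L$, and the exact dependence on $H$ remains open when $S<H$. Our upper bounds use new algorithms, so it also remains open whether seed sampling itself attains the minimax rate.

## Appendix A. A Concentration Result

**Lemma A.1.** *Let $Y$ be a sum of independent variables with values in $[0,R]$. If $y\ge\mathbb EY$ and $0<\eta\le1$, then*
$$\Pr(|Y-\mathbb EY|>\eta y)\le2\exp\big(-\eta^2y/(3R)\big).$$

*Proof.* Bernstein's inequality states that
$$\Pr(|Y-\mathbb EY|>x)\le2\exp\Big(-\frac{x^2}{2\operatorname{Var}Y+2Rx/3}\Big).$$
Take $x=\eta y$ and use $\operatorname{Var}Y\le R\,\mathbb EY\le Ry$. ∎

## Appendix B. Proof of Lemma 2.1 and Lemma 2.2

*Proof of Lemma 2.1.* The expected reward of agent $k$ at step $h$ is $\mathbb E[Q_h^*(s_{k,h},a_{k,h})-V^*_{h+1}(s_{k,h+1})]$. Sum over $h$ and $k$, using $V^*_{H+1}=0$ and $\mathbb EV_1^*(s_{k,1})=V^*$. ∎

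*Proof of Lemma 2.2.* The claim is trivial if $D=H$, so let $D=S$. For a sequence $x=(x_1,\dots,x_\ell)$ of distinct states, define
$$w(x)=\rho(x_1)\prod_{i<\ell}\max_aP(x_{i+1}|x_i,a)\cdot\max_ab(x_\ell,a).$$

Given a trajectory and a step $h$, erase its loops as follows. Put $x_1=s_1$. Given $x_i$, let $h_i$ be the last step up to $h$ at which the state is $x_i$. Stop if $h_i=h$, and otherwise put $x_{i+1}=s_{h_i+1}$. This produces distinct states $x_1,\dots,x_\ell$ and steps $h_1<\dots<h_\ell=h$.

Fix such states and steps. Under any policy, the probability of starting at $x_1$ and moving from $x_i$ to $x_{i+1}$ at step $h_i$ for all $i<\ell$ is at most $\rho(x_1)\prod_{i<\ell}\max_aP(x_{i+1}|x_i,a)$. There are $\binom H\ell$ choices of steps, including the choice of $h$. Hence
$$U_H(b)\le\sum_x\binom H{\ell(x)}w(x).$$

For $y\ne s$, let $a(s,y)$ maximize $P(y|s,\cdot)$, and let $a(s,s)$ maximize $b(s,\cdot)$. Consider the policy that, at $s$, draws a uniform state $y$ and plays $a(s,y)$. Under this policy,
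$$\mathbb E\big[\mathbf 1\{(s_1,\dots,s_\ell)=x\}\,b(s_\ell,a_\ell)\big]\ge S^{-\ell}w(x).$$
Since $\ell\le S$, summing gives $U_S(b)\ge\sum_xS^{-\ell(x)}w(x)$. Finally, $\binom H\ell S^\ell\le H^\ell S^\ell/\ell!\le(eH)^S$. ∎

## Appendix C. Upper Bound Proofs

### C.1 Step 1: Proof of Lemma 4.1

Write the window as $(t,t+\Delta]$, where $\Delta=2^i\Delta_0$ and $t+\Delta\le1$. An agent has no tick before the window and exactly $D$ ticks in it with probability $e^{-t-\Delta}\Delta^D/D!$. The number of fast scouts is therefore binomial, with mean at least
$$K2^{-i}e^{-1}\Delta^D/D!=2\cdot2^{i(D-1)}n_0\ge2n_i.$$
In particular $n_i\le K$. By Lemma A.1 with $\eta=1/2$, this number is below $n_i$ with probability at most $2e^{-n_i/6}\le2e^{-12L}$.

The clocks and the identities of the scouts determine which agents enter the sample. These agents belong to no earlier sample. Their draws of $u$, their initial states and the randomness in their moves are independent of each other and of everything conditioned on. The policies $\hat\pi^1,\dots,\hat\pi^j$ are determined by the earlier samples. The records are thus i.i.d. with expected visit counts $\mu_j$. ∎

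### C.2 Step 2: Proof of Lemma 4.2 and Lemma 3.1

*Proof of Lemma 4.2.* Under the conditioning, the functions $F_h,W_h$ associated with $b_j$ are deterministic. Backward induction gives $0<F_h,W_h\le\bar h$ for $h\le D$.

Fix $(s,a)$ and let $Y_h=\sum_{\text{visits}}W_{h+1}(s')$. Both $Y_h$ and $N=N(s,a)$ are sums of $n_i$ independent variables in $[0,D^2]$. Their means are $n_i\mu_jPW_{h+1}$ and $n_i\mu_j$, so
$$F_h(s,a)=\frac{M\bar h+\mathbb EY_h}{M+\mathbb EN}.$$

Put $\eta=1/(6pD^2)$. Then $\eta^2M/(3D^2)=4HL\ge12L$. By Lemma A.1 and a union bound, with probability at least $1-2(D+1)SAe^{-12L}$,
$$|Y_h-\mathbb EY_h|\le\eta(M+\mathbb EY_h),\qquad |N-\mathbb EN|\le\eta(M+\mathbb EN)$$
for all $h,s,a$. On this event, $(M\bar h+Y_h)/(M+N)$ is within a factor $(1+\eta)/(1-\eta)\le e^{3\eta}$ of $F_h(s,a)$.

Suppose that $\hat W_{h+1}$ is within a factor $e^{3\eta(\bar h-1)}$ of $W_{h+1}$ at every state. Then $\hat F_h$ is within a factor $e^{3\eta\bar h}$ of $F_h$, and the same holds for their power means $\hat W_h$ and $W_h$. By induction, every $\hat F_h$ is within a factor $e^{3\eta D}$ of $F_h$. Therefore
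$$\hat\pi_h^{j+1}(a|s)\ge e^{-6\eta Dp}\,\pi_h^{b_j}(a|s)=e^{-1/D}\pi_h^{b_j}(a|s).$$
Multiplying along a trajectory of $D$ steps proves (2). ∎

*Proof of Lemma 3.1.* Write $n'=\lfloor n/H\rfloor$ and $b=b_{\mu,\tau}$. We may assume $n'\ge1$. Let $\xi_h=\hat Q_h-r-P\hat V_{h+1}$. Since $0\le\hat V_h\le H-h+1$, we have $|\xi_h|\le H$. We claim that, with the stated probability,
$$|\xi_h(s,a)|\le5H\sqrt{b(s,a)}\quad\text{for all }h,s,a. \tag{3}$$

If $\mu(s,a)<4\tau$, then $b(s,a)>1/5$ and (3) is automatic. Otherwise, condition on the groups after $h$, which determine $\hat V_{h+1}$. Let $N$ count the visits to $(s,a)$ in group $h$, and let $Y$ be the sum of $(\text{reward}+\hat V_{h+1}(s'))/H$ over these visits.

Both are sums of independent variables in $[0,D]$. Their means are $y=n'\mu(s,a)$ and $\lambda y$, where $\lambda=(r+P\hat V_{h+1})(s,a)/H\le1$. Apply Lemma A.1 with $\eta=\sqrt{\tau/\mu(s,a)}\le1/2$. Except with probability $4e^{-n'\tau/(3D)}$, both sums are within $\eta y$ of their means. In that case
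$$|Y/N-\lambda|\le\frac{2\eta y}{y/2}=4\eta\le5\sqrt{b(s,a)}.$$
A union bound proves (3).

For every policy $\pi$, telescoping gives $\sum_s\rho(s)\hat V_1(s)-V^\pi\ge\mathbb E_\pi\sum_h\xi_h(s_h,a_h)$, with equality for the greedy policy. Apply this to an optimal policy and to $\hat\pi$. By (3) and Cauchy–Schwarz,
$$V^*-V^{\hat\pi}\le10H\max_\pi\mathbb E_\pi\sum_{h\le H}\sqrt{b(s_h,a_h)}\le10H\sqrt{H\,U_H(b)}.$$
Lemma 2.2 completes the proof. ∎

### C.3 Step 3: Proof of Lemma 4.3 and Lemma 4.4

*Proof of Lemma 4.3.* Since $A^{1/p}=e^{1/D}$,
$$W_h(s)\ge e^{-1/D}\max_aF_h(s,a). \tag{4}$$
Use primes for the quantities associated with some $b'\le b$. Then
$$F_h-F_h'=(b-b')(\bar h-PW'_{h+1})+(1-b)P(W_{h+1}-W'_{h+1}). \tag{5}$$
As $\bar h-PW'_{h+1}\ge1$, monotonicity follows by backward induction.

(a) Let $u_h(s)$ be the optimal expected sum of $b$ over steps $h,\dots,D$. Since $u_{h+1}\le\bar h-1$,
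$$u_h=\max_a\,(b+Pu_{h+1})\le\max_a\big(\bar h\,b+(1-b)Pu_{h+1}\big).$$
Induction and (4) give $u_h\le e^{\bar h/D}W_h$. Take $h=1$ and average over $\rho$.

(b) By the power mean inequality,
$$\sum_a\pi_h^b(a|s)F_h(s,a)=\frac{A^{-1}\sum_aF_h(s,a)^{p+1}}{W_h(s)^p}\ge W_h(s).$$
Substitute the definition of $F_h$, use $\bar h\le D$, and unroll over $h$.

(c) Since $b'\ge(1-\theta)b$ and $1-b'\ge1-b$, induction gives $F_h'\ge(1-\theta)F_h$. Fix $h,s$, and put
$$\delta_a=1-\frac{F_h'(s,a)}{F_h(s,a)}\in[0,\theta],\qquad \pi_a=\pi_h^b(a|s),\qquad \kappa=1-\frac1{2D}.$$
As $p\delta_a\le1/D$, we have $(1-\delta_a)^p\le e^{-p\delta_a}\le1-\kappa p\delta_a$. Hence
$$\frac{W_h'(s)}{W_h(s)}=\Big(\sum_a\pi_a(1-\delta_a)^p\Big)^{1/p}\le\Big(1-\kappa p\sum_a\pi_a\delta_a\Big)^{1/p}\le1-\kappa\sum_a\pi_a\delta_a.$$
Combining this with (4) and (5),
$$W_h(s)-W_h'(s)\ge\kappa e^{-1/D}\sum_a\pi_a\Big[(b-b')+(1-b)P(W_{h+1}-W'_{h+1})\Big](s,a).$$
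Unroll over $h$ and use $(\kappa e^{-1/D})^D\ge1/(2e)$. ∎

*Proof of Lemma 4.4.* Fix $j<J$, and let $\tilde d$ correspond to $b_j$. Define
$$\mathcal G=\{(s,a):\tilde d(s,a)\ge eJ(\tau+\mu_j(s,a))\}.$$
By (2), $\mu_{j+1}\ge\mu_j+\tilde d/(eJ)$. On $\mathcal G$, therefore, $b_{j+1}\le b_j/2$. Thus $b_{j+1}\le b':=(1-\theta\mathbf 1_{\mathcal G})b_j$ everywhere.

Outside $\mathcal G$ we have $\tilde d\,b_j\le eJ\tau$. Lemma 4.3(b) then gives $\sum_{\mathcal G}\tilde d\,b_j\ge\Phi(b_j)/D-eJSA\tau$. By monotonicity and Lemma 4.3(c),
$$\Phi(b_{j+1})\le\Phi(b')\le\Phi(b_j)-\frac{\theta}{2eD}\big(\Phi(b_j)-eDJSA\tau\big).$$
We have $\Phi(b_0)=D$ and $J\theta/(2eD)\ge L$. Iterating gives
$$\Phi(b_J)\le eDJSA\tau+De^{-L}\le3DJSA\tau,$$
where we used $De^{-L}\le1/K\le\tau$. Lemma 4.3(a) finishes the proof. ∎

### C.4 Step 4: Putting it all together for the proof of Theorem 4.1

Call epoch $i$ *successful* if every window has enough fast scouts, (2) holds for all $j<J$, and the conclusion of Lemma 3.1 holds in window $J$ with $\tau=M/n_i$. The exponent in Lemma 3.1 is then $M/(3DH)\ge12L$. Also $J+1\le8pD^2L\le8e^{4L}$ and $e^L\ge18$. So an epoch fails with probability at most
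$$(J+1)(2+4SAH)e^{-12L}\le40e^{-7L}\le1/K.$$
By Lemmas 3.1 and 4.4 and the choice of $n_0$, a successful epoch $i$ produces a policy with
$$V^*-V^{\pi^{\rm ex}}\le10H\sqrt{9H(eH)^DDJSAM/n_i}\le30H2^{-i}.$$

Each agent $k$ follows a policy $\pi_k$ chosen independently of its own initial state and moves. Hence $\text{Regret}=\mathbb E\sum_k(V^*-V^{\pi_k})$. The event that some epoch fails contributes at most $HK\cdot I/K=HI$. We bound the sum on its complement, writing $B=HK(J+1)\Delta_0$.

- The expected number of agents starting in epoch $i$ is at most $K(J+1)2^i\Delta_0$. Each is a scout with probability $2^{-i}$, so the scouts of that epoch contribute at most $B$.
- In epoch $0$ every agent is a scout. In epoch $i\ge1$, each other agent loses at most $60H2^{-i}$, which contributes at most $60B$.
- Each agent starting after the last epoch loses at most $60H2^{-I}$. This also holds when $I=0$. By the maximality of $I$, we have $2^{-I}<2(J+1)\Delta_0$, so these agents contribute at most $120B$.

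Thus $\text{Regret}\le(61I+120)B+HI$. Since $\Delta_0\ge1/K$, we have $I\le\log_2(1+K)\le2L$.

Finally, $p\le DL$ gives $J+1\le8D^3L^2$ and $M\le432HD^8L^3$. Using $(D!)^{1/D}\le D$, $D^{1/D}\le2$ and $D\ge3$,
$$\Delta_0\le C\,DH\,(H^2L^5)^{1/3}(SA/K)^{1/D}.$$
The regret is therefore at most $CH^{8/3}D^4L^{14/3}(SA)^{1/D}K^{1-1/D}$, which implies the theorem. ∎

## Appendix D. Lower Bound Proofs

### D.1 Step 1: Proof of Lemma 5.1

An agent that knows the MDP and leaves at step $i\le H'$ earns
$$(i-1)\omega+(H'-i+1)v=H'v-(i-1)(v-\omega)$$
under optimal play at the leaf. An agent that never leaves earns $H\omega=H'v_0$, and one that leaves after step $H'$ earns no more. In particular, leaving at the first step has value $H'v$.

If $v\ge v_0+g$, then $v-\omega\ge g$, because $\omega\le v_0$. Every plan that begins by staying is then worth at most $H'v-g$. If $v\le v_0-g$, staying forever is worth at least $H'v+g$. ∎

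### D.2 Step 2: Proof of Lemma 5.2

For $-\ell\le j\le\ell$, define
$$z_j=\zeta(1+4j^2)\in[\zeta,1],\qquad w_j=\frac{\binom{2\ell}{\ell+j}}{\binom{2\ell}{\ell}(1+4j^2)}.$$
A finite difference of order $2\ell$ annihilates polynomials of smaller degree. Applying this to $(1+4j^2)^{i-1}$ gives
$$\sum_j(-1)^jw_jz_j^i=0\qquad(1\le i\le\ell). \tag{6}$$

The weights decrease in $|j|$, so $\sigma:=\sum_j(-1)^jw_j\ge1-2w_1\ge3/5$. Also $w:=\sum_{j\text{ even}}w_j\le1+\pi^2/48<3/2$. Set
$$\nu_0=\frac1w\sum_{j\text{ even}}w_j\delta_{z_j},\qquad \nu_1=\frac1w\Big(\sigma\delta_0+\sum_{j\text{ odd}}w_j\delta_{z_j}\Big).$$
Both are probability measures, their first $\ell$ moments agree by (6), and $\nu_1(\{0\})=\sigma/w\ge2/5$. ∎

### D.3 Step 3: Proof of Lemma 5.3

Conditioning on $t_{k,1}=u$ leaves the other clocks unchanged, and agent $k$ does not act before $u$. An agent with $N$ ticks before $u$ takes at most $(N-D+1)_+\le\binom ND$ actions at leaves in that time. For $N$ Poisson with mean $u$,
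$$\Pr(N\ge D)\le\mathbb E\binom ND=\frac{u^D}{D!}\le\frac qK. \tag{7}$$
Let $m_0\ge2$ be a sufficiently large absolute constant.

**Few leaves: $m<m_0$.** Under $\Pi_-$, all leaf rewards are zero. Under $\Pi_+$, one uniformly random action $a^*$ pays one at every leaf, and the other actions pay zero. Take $v_0=g=1/2$ and $q=A/4\ge mA/(4m_0)$. Part (a) is immediate.

Couple the two runs so that they agree until $a^*$ is played at a leaf. The run under $\Pi_-$ is independent of $a^*$. By (7), it takes at most $q$ leaf actions before $u$ in expectation. The runs thus separate before $u$ with probability at most $q/A=1/4$, which proves (b).

**Many leaves: $m\ge m_0$.** Here $S>D$, so $D=H$ and each agent acts at a leaf at most once. Apply Lemma 5.2 with $\ell=\lceil\log_2(8m)\rceil$, and put
$$\alpha=\min\{1,\ 3/(\zeta A)\},\qquad g=\zeta/10,\qquad q=m\zeta A/6.$$
These satisfy the required bounds, since $\ell\le C\ln S$. Note that $q/m\le1/(2\alpha)$.

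Under prior $i\in\{0,1\}$, each leaf $y$ independently draws $z_y\sim\nu_i$. Its rewards are then set in one of two ways.

- If $A\ge3/\zeta$, each action is independently made *good* with probability $\alpha z_y$. Good actions always pay one, and the others pay zero. The mean of $\max_ar(y,a)$ is at least $1-(1-3/A)^A\ge1-e^{-3}$ under $\nu_0$, and at most $3/5$ under $\nu_1$.
- If $A<3/\zeta$, then $\alpha=1$. Action 1 pays a fresh Bernoulli$(z_y)$ reward, and all other actions pay $\zeta$. Then $\max_ar(y,a)=z_y+\zeta\mathbf 1\{z_y=0\}$. As the first moments agree, its two means differ by $\zeta\nu_1(\{0\})$.

In both cases the means differ by at least $2\zeta/5=4g$. Let $v_0$ be their midpoint, let $\Pi_+$ be the prior with the larger mean, and let $\Pi_-$ be the other. The variable $v$ is an average of $m$ independent variables in $[0,1]$. By Hoeffding's inequality, each event in (a) fails with probability at most $e^{-2mg^2}$. This is at most $1/8$ for all $m\ge m_0$ if $m_0$ is large enough.

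For (b), assign to each agent in advance the uniform leaf it would reach. Let $k_y$ count the agents assigned to $y$ whose $D$-th tick precedes $u$. By (7), $k_y$ is binomial with mean at most $1/(2\alpha)$. Hence
$$\mathbb E\binom{k_y}{j}\le\frac{(2\alpha)^{-j}}{j!}. \tag{8}$$

The rewards seen at $y$ before $u$ can be generated from $k_y$ bits that, given $z_y$, are i.i.d. Bernoulli$(\alpha z_y)$. In the first construction we use the next bit whenever a new action is tried at $y$. In the second we use it whenever action 1 is played at $y$. Thus $a_{k,1}$ is the same function, under both priors, of the clocks, the assigned leaves, the algorithm's randomness and these bit strings. Given the first three, the strings are independent across leaves.

Given $z_y=z$, the string at $y$ has law $(\delta_0+\alpha z(\delta_1-\delta_0))^{\otimes k_y}$. Expand this product in powers of $z$. The coefficient of $z^j$ is a signed measure of $\ell_1$-norm at most $\binom{k_y}{j}(2\alpha)^j$. The $j$-th moments of $\nu_0$ and $\nu_1$ agree for $j\le\ell$ and differ by at most one otherwise. The two laws of the string are therefore within total variation distance $\sum_{j>\ell}\binom{k_y}{j}(2\alpha)^j$.

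Sum over the leaves and average using (8). The distance in (b) is at most
$$m\sum_{j>\ell}\frac1{j!}\le m2^{1-\ell}\le\frac14.\qquad∎$$

### D.4 Step 4: Putting it all together for the proof of Theorem 5.1

Let $t=\min\{1,(q/K)^{1/D}\}$. Fix an agent $k$ and condition on $t_{k,1}=u\le t$. By Lemma 5.3(b),
$$\Pr\nolimits_+(k\text{ stays at step }1)+\Pr\nolimits_-(k\text{ leaves at step }1)\ge3/4.$$
The leaf rewards are independent of the clocks. By Lemmas 5.1 and 5.3(a), the expected first-step disadvantages of $k$ under the two priors sum to at least $g(3/4-1/8-1/8)=g/2$.

We have $\Pr(t_{k,1}\le t)=1-e^{-t}\ge t/2$. By Lemma 2.1, the expected regret under $\frac12(\Pi_++\Pi_-)$ is at least $Ktg/8$.

Since $m=S-D+1\ge S/D$ and $D\ge3$, we have $q^{1/D}\ge c(SA)^{1/D}/\ln^{2/3}S$. Together with $g\ge c/\ln^2S$, this proves the theorem. ∎

## Appendix E. Auxiliary Results

*Proof of Theorem 4.2.* In this proof, $c$ and $C$ may depend on $S,A,H$. We may assume $K\ge2$.

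Let $t_0=K^{-1/D}$. Agents that start before $t_0$ choose uniformly random actions, and their first $D$ steps form their records. Every later agent runs the planner on the records completed before its first tick, and follows the output. Conditionally on the clocks, these records are i.i.d.

Let $\mu$ be the expected visit counts of a record. Every policy satisfies $d^\pi\le A^D\mu$, so $U_D(b_{\mu,\tau})\le A^DSA\tau$. For $0<x\le H$, apply Lemma 3.1 with $\tau$ a small multiple of $x^2$. With $n$ records, it gives
$$\Pr(V^*-V^{\hat\pi}\ge x)\le Ce^{-cnx^2}. \tag{9}$$

Consider an agent starting at $u\ge2t_0$. Any other agent supplies a record if it has one tick in $[0,t_0]$ and $D-1$ ticks in the following interval of length $\min\{u,1\}/2$. So $n$ is binomial with mean at least $cKt_0\min\{u,1\}^{D-1}$. A binomial variable satisfies $\mathbb Ee^{-\lambda n}\le\exp(-(1-e^{-\lambda})\mathbb En)$. By (9), the agent therefore uses any given policy of suboptimality $x>0$ with probability at most
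$$C\exp\big(-cKt_0\min\{u,1\}^{D-1}x^2\big).$$

Integrate against the density $e^{-u}$ of the first tick, splitting at $u=1$. The regret due to this policy is at most
$$CKx\,(Kt_0x^2)^{-1/(D-1)}+CKx\,e^{-cKt_0x^2}\le CK(Kt_0)^{-1/(D-1)}=CK^{1-1/D}.$$
The inequality uses $D\ge3$ twice. First, $x^{1-2/(D-1)}\le H$. Second, $xe^{-cKt_0x^2}\le C(Kt_0)^{-1/2}\le C(Kt_0)^{-1/(D-1)}$.

The planner has at most $A^{SH}$ possible outputs. The agents starting before $2t_0$ contribute at most $2HKt_0=2HK^{1-1/D}$. Summing proves the theorem. ∎

*Proof of Corollary 5.1.* The first claim follows from Theorems 4.2 and 5.1.

For the second, $D=H$. If $H\le2L$, powers of $H$ are absorbed by $\tilde\Theta$. The claim then follows from Theorems 4.1 and 5.1 and the trivial bound $\mathcal R^*\le HK$.

If $H>2L$, then $K^{1/H}\le\sqrt e$, so it suffices to show $\mathcal R^*\ge cHK$. Let $d=\lceil H/2\rceil>L$ and $G=H-d+1\ge H/2$. Take a path $x_1,\dots,x_d$ starting at $x_1$. Its last state is absorbing and pays an unknown constant $v\in\{0,1\}$, chosen uniformly. Moving along the path pays zero. Action 1 at $x_1$ leads instead to one additional absorbing state. That action, and all actions at the additional state, pay $G/(2H)$. This uses $d+1\le S$ states, and any others are unreachable.

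Action 1 at the first step is worth $G/2$, and every other first action is worth $Gv$. A wrong first action thus has disadvantage $G/2\ge H/4$.

Consider an agent that starts before time $1/e$. The probability that another agent has already observed $v$ is at most $Ke^{-d}\le1/18$. Until $v$ is observed, the history is independent of $v$, so the agent errs with probability at least $17/36$. A constant fraction of the agents start before $1/e$ in expectation, and Lemma 2.1 gives $\mathcal R^*\ge cHK$. ∎
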